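\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\streak}{\textsc{Streak}}
\newcommand{\relay}{\textsc{Relay}}

\title{Multi-Pass Streaming Weak Submodularity:\\ A Linear Pass Lower Bound and Its Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm selects $k$ out of $N$ elements in $k$ passes, and it approximates a $\gamma$-weakly submodular objective within $1-e^{-\gamma}$. How many of these passes are needed? Elenberg, Dimakis, Feldman and Karbasi showed that for $\gamma=1/2$ one pass in worst case order gives no constant ratio, and they left multiple passes open. We prove that, for every $\gamma<1$, the best ratio achievable with $p$ passes and $o(N^{1/p})$ stored elements is $\Theta(\gamma\min\{1,p/((1-\gamma)k)\})$. In particular, a constant ratio with memory independent of $N$ takes $\Omega(k)$ passes. We also determine the leading constant. As $\gamma\to0$ and $k\to\infty$, the best ratio is $(1+o(1))\gamma\min\{1,U_p/k\}$, where $U_p=1,\,e,\,e^2-e,\dots$ is the expected number of uniform $[0,1]$ variables needed for their sum to exceed $p-1$. The matching algorithm is deterministic. For every $\gamma$ it asymptotically attains the greedy ratio in $k/2$ passes, and the constant $1/2$ is optimal as $\gamma\to0$.
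\end{abstract}

\section{Introduction}

Let $f$ be a monotone set function on a ground set $\cN$ of $N$ elements, and suppose that we want a set of $k$ elements of largest value. In applications such as sparse regression, $f$ is not submodular but is $\gamma$-weakly submodular for some $\gamma>0$. This is enough for the greedy algorithm to achieve the ratio $1-e^{-\gamma}$ \cite{DK,EKDN}. Greedy stores only $O(k)$ elements, but it reads the data $k$ times.

Elenberg, Dimakis, Feldman and Karbasi \cite{EDFK} studied what can be done in a single pass. Their algorithm \streak{} has memory independent of $N$, and it obtains a constant ratio when the order is random. For worst case order and $\gamma=1/2$, they ruled out a constant ratio with $o(N)$ memory. They pointed out that their argument does not cover multiple passes, and posed that case as an open problem.

One might expect a few passes to suffice. The hard instance of \cite{EDFK} is solved exactly in two passes, and for submodular functions $O(1/\eps)$ passes recover the greedy ratio up to $\eps$ \cite{HK,NF}. We show that the number of passes must in fact be linear in $k$. Let $\rho(k,p,\gamma)$ be the best ratio of a $p$-pass algorithm that stores $o(N^{1/p})$ elements, in worst case order. We prove the following.

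\begin{itemize}
\item \textbf{The optimal ratio up to absolute constants.} For all $k\ge2$, $p\ge1$ and $\gamma\in(0,1)$,
\[
\rho(k,p,\gamma)=\Theta\left(\gamma\cdot\min\left\{1,\frac{p}{(1-\gamma)k}\right\}\right).
\]
\item \textbf{The sharp constant.} Let $U_p$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $p-1$. As $\gamma\to0$ and $k\to\infty$, at any relative rate and uniformly in $p$,
\[
\rho(k,p,\gamma)=(1+o(1))\,\gamma\cdot\min\{1,U_p/k\}.
\]
The first values are $U_1=1$, $U_2=e$ and $U_3=e^2-e$. Thus a second pass is worth a factor of exactly $e$ in this limit.
\item \textbf{Half of greedy's passes.} For every $\gamma$, a deterministic algorithm storing $\mathrm{poly}(k)$ elements achieves $1-e^{-\gamma}-o(1)$ in $\lceil k/2\rceil$ passes. When $1/\gamma\ge2$ is an integer, this ratio requires $(1-3\gamma/2-o(1))\,k/2$ passes.
\end{itemize}

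As in \cite{EDFK}, memory is measured as $N\to\infty$ with the other parameters fixed. For $p=1$ our memory bound is their $o(N)$. For every $p$ it includes all bounds of the form $g(k)\cdot N^{o(1)}$. The impossibility results allow randomization and unlimited computation, while the algorithms run in polynomial time and need not know $\gamma$.

\section{Related Work}

For monotone submodular functions under a cardinality constraint, one pass gives the ratio $1/2-\eps$ \cite{BMKK}, and $O(1/\eps)$ passes give $1-1/e-\eps$ \cite{HK,NF}. In both cases the memory is independent of $N$. Huang et al.\ \cite{HKMY} prove one-pass impossibility results. Recent work treats matroid constraints in random order \cite{BFLS} and proves an $\Omega(1/\eps)$ pass lower bound for memory subquadratic in $k$ \cite{Opt}. Since a constant ratio takes one pass, submodular functions cannot yield bounds of the kind proved here.

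Das and Kempe \cite{DK} defined the submodularity ratio, and Elenberg et al.\ \cite{EKDN} bounded it through restricted strong convexity. Harshaw et al.\ \cite{HFWK} showed that $1-e^{-\gamma}$ is optimal with polynomially many queries. One-pass constant ratios are known under stronger assumptions that limit the growth of each individual marginal value \cite{WXWZ}. Weak submodularity allows a zero marginal value to become positive. The gap between the two kinds of assumption also appears in the recent negative result of Ward and Feldman \cite{WF} for greedy under a matroid constraint.

The closest earlier result is the impossibility theorem of \cite{EDFK}, which uses the function $\min\{2u+1,2v\}$ of two counts $u$ and $v$. Our main construction contains this function as its smallest case, and it extends their use of parity to prevent ties. A minimum of staggered linear functions that are revealed one at a time goes back to Nemirovski's lower bound for parallel convex optimization \cite{Nem}; see also \cite{BS}. Candidate sets that shrink by a factor of about $N^{1/p}$ per pass are familiar from Munro and Paterson \cite{MP}. On the algorithmic side, maintaining partial solutions of every size, or for discretized gains, appears in \cite{LRVZ,GKRS}. Our analysis uses the inequality behind the random order analysis of \cite{EDFK}: a uniformly random element of the optimum closes a $\gamma/k$ fraction of the remaining gap. We apply it along a random walk on a fixed order.

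\section{Preliminaries}

We write $f(S\mid L)=f(S\cup L)-f(L)$ and $S+e=S\cup\{e\}$. The value $a\bmod m$ lies in $\{0,\dots,m-1\}$. Throughout, $N\ge k\ge2$ and $0<\gamma<1$. By monotonicity we may fix an optimal solution $OPT$ of size exactly $k$.

\begin{definition}[Weak Submodularity \cite{DK,EDFK}]
A monotone function $f\colon2^{\cN}\to\mathbb{R}_{\ge0}$ is $\gamma$-weakly submodular if
\[
\sum_{e\in S\setminus L}f(e\mid L)\ \ge\ \gamma\cdot f(S\mid L)
\]
for all $L,S\subseteq\cN$ with $|L|,|S\setminus L|\le k$.
\end{definition}

All our hard functions satisfy this inequality for sets of every size.

\begin{definition}[Streaming Model]
A $p$-pass algorithm reads $\cN$ $p$ times, in the same worst case order. It has a buffer of at most $M$ elements, including the current one, and an element can enter the buffer only when it arrives. The algorithm may query $f$ on subsets of the buffer. At the end it returns a subset $S$ of the buffer with $|S|\le k$. It has ratio $R$ if $\bE[f(S)]\ge R\cdot f(OPT)$ on every input.
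\end{definition}

We do not limit the running time, the number of queries or the auxiliary memory. For example, the algorithm may remember all past answers and the positions of promising elements. We define $\rho(k,p,\gamma)$ as the supremum of the ratios achievable for $\gamma$-weakly submodular functions with $M=o(N^{1/p})$.

A sum of uniform $[0,1]$ variables that has just exceeded $p-1$ is at most $p$. Hence Wald's identity gives
\begin{equation}\label{eq:wald}
2(p-1)\le U_p\le 2p.
\end{equation}
\textbf{Full proofs of all statements below appear in the Appendix.}

\section{Impossibility Results}\label{sec:lower}

We first describe a random ground set whose structure can be discovered only at a fixed rate. We then define objective functions on it.

\subsection{A nested instance}

Fix integers $2\le m\le k$ and $D\ge2$, and put $s=\lfloor k/m\rfloor$ and $H=pm-1$. The stream consists of $m$ consecutive blocks $A_0,\dots,A_{m-1}$, each of size $sD^p$. For $t=0,\dots,H$ in turn, let $A_{t+m}$ be a uniformly random subset of $A_t$ of size $|A_t|/D$. The planted solution is
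\[
O=A_{H+1}\cup\dots\cup A_{H+m}.
\]
It has $s$ elements in each block, so $|O|\le k$.

The \emph{label} of an element is $\ell(e)=\max\{t:e\in A_t\}$. Thus $e$ lies in block $\ell(e)\bmod m$, and $e\in O$ exactly when $\ell(e)>H$. We call the integers $0,\dots,H$ \emph{levels}. An element $e$ is \emph{active} at level $t$ if
\[
\ell(e)>t\qquad\text{and}\qquad \ell(e)\not\equiv t\pmod m.
\]
Let $n_t(S)$ be the number of elements of $S$ that are active at level $t$.

The $p$ passes split into phases $0,\dots,H$, where phase $t$ reads block $t\bmod m$. The next definition says that the queries available in phase $t$ reveal nothing beyond $A_t$.

\begin{definition}
A set $S$ is \emph{$t$-typical} if $|S\cap O|\le1$ and each element of $S$ has label at most $t$ or belongs to $A_t$. A function $f$ built from $A_0,\dots,A_{H+m}$ is \emph{masked} if, for every level $t$, there is a function $f_t$ determined by $A_0,\dots,A_t$ that agrees with $f$ on all $t$-typical sets.
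\end{definition}

\begin{lemma}\label{lem:hide}
If $f$ is masked, then the output of a $p$-pass algorithm intersects $O$ with probability at most $3pkM/D$.

Suppose in addition that, for every $D$ and every outcome, $f$ is $\gamma$-weakly submodular, $f(O)\ge B>0$, and $f(S)\le B'$ for all $S$ of size at most $k$ that are disjoint from $O$. Then $\rho(k,p,\gamma)\le B'/B$.
\end{lemma}

\begin{observation}\label{obs:mask}
Fix numbers $V_0\le\dots\le V_H$ and $K>0$. Let $b_0,\dots,b_H$ be nonnegative set functions that vanish whenever $|S\cap O|\le1$. Then
\begin{equation}\label{eq:f}
f(S)=\min_{0\le t\le H}h_t(S),\qquad\text{where}\quad h_t(S)=V_t+K\bigl(n_t(S)+b_t(S)\bigr),
\end{equation}
is masked, and $f(S)\le V_H$ for every $S$ disjoint from $O$.
\end{observation}

\subsection{Hard functions}

In general a minimum such as \eqref{eq:f} is not weakly submodular. When several levels tie, it can happen that no single element raises the minimum although a set does. We give two ways to control ties.

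The first is arithmetic. Let $K$ be a positive integer, and let $0=V_0<V_1<\dots<V_{H+m-1}$ be integers. For a level $t$ and an integer $j$, put
\[
w_t(j)=V_{t+((j-t)\bmod m)}-V_t.
\]
One should read $V_t$ as a cap on the value reachable by phase $t$. Then $w_t(j)$ is the growth of this cap until the stream reaches block $j\bmod m$. We call $(V,K)$ \emph{separated} if
\begin{equation}\label{eq:sep}
(V_r-V_t)\bmod K\ \ge\ w_t(r)\qquad\text{for all levels }r,t.
\end{equation}
To define $b_t(S)$, list the numbers $w_t(\ell(o))-1$ for the elements $o\in S\cap O$ that are active at level $t$. Delete one largest entry, if there is any, and add up the rest. The entries are nonnegative, so Observation~\ref{obs:mask} applies.

\begin{lemma}\label{lem:arith}
If $(V,K)$ is separated, then the function \eqref{eq:f} with these $b_t$ is nonnegative, monotone and $(1/K)$-weakly submodular. Moreover,
\[
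f(O)\ge K\bigl(1+(s-1)\sigma\bigr),\qquad\text{where}\quad \sigma=\min_{0\le t\le H}\ \sum_{j=0}^{m-1}w_t(j).
\]
\end{lemma}

For $p=1$, $m=K=2$ and $V_t=t$, this function is $\min\{2|S\cap A_2|+1,\,2|S\cap A_1|\}$, which is the function of \cite{EDFK}.

The second way makes ties unlikely by averaging over an offset. It reaches every $\gamma<1$.

\begin{lemma}\label{lem:smooth}
Let $m=2$, let $C\ge2$ be an integer, and define
\[
f(S)=\frac1C\sum_{\xi=0}^{C-1}\ \min_{0\le t\le H}\bigl\{Ct+\xi\cdot(t\bmod2)+n_t(S)\bigr\}.
\]
Then $f$ is masked, nonnegative, monotone and $(1-1/C)$-weakly submodular. Moreover, $f(O)\ge s$, and $f(S)\le2pC$ for every $S$ disjoint from $O$.
\end{lemma}

\begin{theorem}\label{thm:explicit}
For all $k\ge2$, $p\ge1$ and $\gamma\in(0,1)$:
\begin{enumerate}
\item[(a)] $\rho(k,p,\gamma)\le\gamma k/(k-1)$;
\item[(b)] $\rho(k,p,\gamma)\le\dfrac{24\gamma p}{(1-\gamma)k}$;
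\item[(c)] $\rho(k,p,\gamma)\le\dfrac{2\gamma p}{(1-\gamma)(k-2/\gamma)}$, provided that $1/\gamma$ is an integer and $k>2/\gamma$.
\end{enumerate}
\end{theorem}

Part (c) uses $V_t=t$. For a fixed number of passes a different sequence does better. We want to minimize $V_H$ subject to a lower bound on $\sigma$, and making these constraints tight gives a renewal equation. This is the source of $U_p$.

\begin{theorem}\label{thm:sharp}
As $\gamma\to0$ and $k\to\infty$, we have $\rho(k,p,\gamma)\le(1+o(1))\,\gamma U_p/k$, uniformly in $p$.
\end{theorem}

\section{Streaming Algorithms}

Both algorithms in this section treat the $p$ passes as one long stream. We assume $f(\varnothing)=0$. This loses nothing, because $f-f(\varnothing)$ is weakly submodular with the same $\gamma$, and a ratio for it implies the same ratio for $f$. Write $F=f(OPT)$ and assume $F>0$.

\subsection{Algorithm with the sharp constant}

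Greedy waits until the end of a pass before it extends its solution. \relay{} (Algorithm~\ref{alg:relay}) starts extending a partial solution as soon as it is found. It also keeps earlier solutions, since a more valuable set need not have more valuable extensions.

\begin{algorithm}[ht]
\caption{\relay$(f,k,p,\eps)$}\label{alg:relay}
\begin{algorithmic}
\STATE Let $\eta\gets\eps/(2k)$. For $i=0,\dots,k$, let $\cR_i\gets\{\varnothing\}$ and $v_i\gets0$.
\FOR{each element $e$ arriving during the $p$ passes}
\FOR{$i=k-1$ down to $0$}
\STATE Let $S\in\cR_i$ maximize $f(S+e)$.
\IF{$f(S+e)>(1+\eta)v_{i+1}$}
\STATE Insert $S+e$ into $\cR_{i+1}$ and set $v_{i+1}\gets f(S+e)$.
\ENDIF
\ENDFOR
\STATE Delete from all lists every nonempty set of value less than $\eta\cdot\max_iv_i$.
\ENDFOR
\STATE \textbf{return} the most valuable stored set.
\end{algorithmic}
\end{algorithm}

The guarantee is stated in terms of a random walk. Let $Z_0=0$, and let $Z_1,Z_2,\dots$ be the partial sums of independent uniform elements of $\{1,\dots,k\}$. Define
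\[
T=\min\bigl\{k,\ \min\{i:Z_i>(p-1)k\}\bigr\}.
\]

\begin{theorem}\label{thm:relay}
For $\eps\in(0,1)$, \relay{} stores $O(\eps^{-1}k^3\log(k/\eps))$ elements and has ratio at least
\[
(1-\eps)\bigl(1-e^{-\gamma\,\bE[T]/k}\bigr).
\]
\end{theorem}

The idea is to measure time by arrivals of elements of $OPT$. Any $k$ consecutive such arrivals contain each element of $OPT$ once. Jumping ahead by a uniform number of them therefore lands on a uniform element of $OPT$. Such a jump gains, in expectation, what a greedy step is guaranteed to gain, and on average it takes about half a pass. The walk is used only in the analysis, since the lists cover all of its outcomes at once.

\begin{lemma}\label{lem:walk}
We always have $T\ge\min\{k,p\}$. As $k\to\infty$, we have $\bE[T]\ge(1-o(1))\min\{k,U_p\}$, uniformly in $p$.
\end{lemma}

\subsection{Algorithm for $\gamma$ close to one}

To gain the factor $1/(1-\gamma)$, it is enough to run \streak{} \cite{EDFK} with accuracy $1/2$ for $p$ passes. We recall this algorithm. Let $\mu$ be the largest singleton value seen so far, including the current element. For every $\tau\in\{2^i:i\in\mathbb{Z}\}$ with $\mu/(18k^2)\le\tau\le k\mu$, it maintains a set $S_\tau$, which is empty when $\tau$ enters this range. It adds an arriving element $e$ to $S_\tau$ if $|S_\tau|<k$ and $f(e\mid S_\tau)\ge\tau/k$. It returns the best of these sets and the best singleton, and it stores $O(k\log k)$ elements.

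\begin{theorem}\label{thm:streak}
For $\gamma\ge1/2$, running \streak{} for $p$ passes in worst case order gives a ratio of at least
\[
\frac{\gamma}{48}\cdot\min\left\{1,\frac{p}{(1-\gamma)k}\right\}.
\]
\end{theorem}

Together with Section~\ref{sec:lower}, the two algorithms give our main result.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For all $k\ge2$, $p\ge1$ and $\gamma\in(0,1)$,
\[
\frac{\gamma}{48}\min\left\{1,\frac{p}{(1-\gamma)k}\right\}\ \le\ \rho(k,p,\gamma)\ \le\ 24\gamma\min\left\{1,\frac{p}{(1-\gamma)k}\right\}.
\]
\item[(b)] As $\gamma\to0$ and $k\to\infty$, we have $\rho(k,p,\gamma)=(1+o(1))\,\gamma\min\{1,U_p/k\}$, uniformly in $p$.
\item[(c)] Fix $\gamma$ and let $k\to\infty$. The ratio $1-e^{-\gamma}-o(1)$ is achievable in $\lceil k/2\rceil$ passes with $\mathrm{poly}(k)$ stored elements. If $1/\gamma$ is an integer, then $\rho(k,p,\gamma)\ge1-e^{-\gamma}-o(1)$ implies $p\ge(1-3\gamma/2-o(1))\,k/2$.
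\end{enumerate}
\end{theorem}

\section{Conclusions}

A few extra passes do not remove the obstacle found in \cite{EDFK}. For every fixed $\gamma<1$, an algorithm with the memory of \streak{} needs $\Omega(k)$ passes in worst case order to reach a constant ratio, which \streak{} reaches in one pass in random order. Greedy's number of passes can be halved, and as $\gamma\to0$ no larger saving is possible.

The results have two limitations. First, the leading constant is determined only as $\gamma\to0$. For fixed $\gamma$ our bounds differ by a constant factor, and we do not know the exact ratio. Second, against $\mathrm{poly}(k)$ memory the hard instances have $N=k^{\Theta(p)}$ elements. We make no claim about memory of order $N^{1/p}$ or larger.

\appendix
\section{Appendix}

For $e\in A_0\cup\dots\cup A_t$, write $\ell_t(e)=\max\{r\le t:e\in A_r\}$. This number is determined by $A_0,\dots,A_t$.

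\subsection{Proof of Lemma~\ref{lem:hide}}

Assume $M\le D$, as otherwise the probability bound is trivial. Fix the random bits of the algorithm, and count its final computation as part of phase $H$. We may assume that it obeys the model whatever answers it receives: if the answers fit no valid input, let it empty its buffer and stop.

Consider a \emph{simulated} run, in which the queries of phase $t$ are answered by $f_t$. Up to the end of phase $t$, this run is determined by $A_0,\dots,A_t$. Condition on these sets, and consider two bad events for phase $t$ of the simulated run.

\emph{(i) At the end of the phase, the buffer contains an element of label greater than $t$.} Let $e$ be in the buffer, and let $r=\ell_t(e)$. We can have $\ell(e)>t$ only if $r+m>t$ and $e\in A_{r+m}$. When $r+m>t$, the set $A_{r+m}$ is conditionally a uniform subset of $A_r$ of relative size $1/D$. Hence this event has probability at most $M/D$.

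\emph{(ii) At some moment in the phase, the buffer contains two elements of $O\cap A_t$.} Two elements of $A_t$ that share the buffer either do so at the start of the phase or do so when one of them arrives. Since $|A_t|\ge sD\ge M$, there are at most $M^2+M|A_t|\le2M|A_t|$ such pairs. Conditionally, $O\cap A_t$ is a uniform $s$-element subset of $A_t$. Hence this event has probability at most
\[
2M|A_t|\cdot(s/|A_t|)^2\le2sM/D.
\]

Summing over the $pm$ phases, some bad event occurs with probability at most $pm(1+2s)M/D\le3pkM/D$.

Suppose that none occurs. Every element held during phase $t$ either was held at the end of phase $t-1$ or lies in block $t\bmod m$. An element of the first kind has label at most $t-1$. An element of the second kind has label at most $t$ or lies in $A_t$. In particular, all elements of $O$ in the buffer lie in $A_t$, so there is at most one at any moment. Thus every query of phase $t$ is $t$-typical, all simulated answers are correct, and the simulated run is the real run. By (i) for $t=H$, the output is disjoint from $O$. Averaging over the random bits proves the first claim.

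For the second claim, $f(OPT)\ge f(O)\ge B$. The expectation of $f(\text{output})/f(OPT)$ over the random instance is therefore at most $B'/B+3pkM/D$, and some fixed instance satisfies the same bound. Since $N=msD^p$ and $M=o(N^{1/p})$, we have $M/D\to0$ as $D\to\infty$. \qed

\subsection{Proof of Observation~\ref{obs:mask}}

Let $S$ be $t$-typical. Then $b_r(S)=0$ for all $r$, and $n_t(S)=0$. So $h_t(S)=V_t\le h_r(S)$ for all $r>t$, and the levels above $t$ can be dropped from the minimum. For $e\in S$ we have $\ell_t(e)=\min\{\ell(e),t\}$ and $\ell_t(e)\equiv\ell(e)\pmod m$. Replacing $\ell$ by $\ell_t$ therefore does not change whether $e$ is active at a level $r<t$, and $e$ is inactive at level $t$ in either case. Hence $f(S)$ equals
\[
f_t(S)=\min_{0\le r\le t}\Bigl\{V_r+K\cdot\bigl|\{e\in S:\ \ell_t(e)>r,\ \ell_t(e)\not\equiv r\ (\mathrm{mod}\ m)\}\bigr|\Bigr\},
\]
which is determined by $A_0,\dots,A_t$. If $S\cap O=\varnothing$, then $n_H(S)=b_H(S)=0$, so $f(S)\le V_H$. \qed

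\subsection{Proof of Lemma~\ref{lem:arith}}

Note that $w_t(j)=0$ if $j\equiv t\pmod m$, and $w_t(j)\ge1$ otherwise. Define
\[
c_t(e)=\begin{cases}
w_t(\ell(e))&\text{if }e\in O,\\
1&\text{if $e\notin O$ and $e$ is active at level $t$},\\
0&\text{otherwise.}
\end{cases}
\]
Adding an active element $o\in O$ to a set raises $n_t$ by $1$, and it raises $b_t$ by an amount between $0$ and $w_t(\ell(o))-1$. No other element changes $b_t$. So adding any element $e$ to any set raises $h_t$ by an amount between $0$ and $Kc_t(e)$. The increase is at least $K$ if $e$ is new and active at level $t$. In particular, $f$ is nonnegative and monotone.

Fix $L\subseteq\cN$, and let $t$ be the \emph{largest} level with $h_t(L)=f(L)$. For every level $r$, the difference $h_r(L)-h_t(L)$ is a nonnegative integer congruent to $V_r-V_t$ modulo $K$. By \eqref{eq:sep},
\begin{equation}\label{eq:gap}
h_r(L)\ge f(L)+w_t(r).
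\end{equation}
We claim that $f(e\mid L)\ge c_t(e)$ for every $e\notin L$. There are two nontrivial cases.

Suppose that $e\notin O$ is active at level $t$. By \eqref{eq:gap} and the choice of $t$, every level $r$ with $h_r(L)=f(L)$ satisfies $r\equiv t\pmod m$ and $r\le t$. So $e$ is active at all these levels and raises each of them by $K\ge1$. Every other level already has $h_r(L)\ge f(L)+1$. Thus $f(e\mid L)\ge1$.

Suppose that $e\in O$. If $r\equiv\ell(e)\pmod m$, then \eqref{eq:gap} gives $h_r(L+e)\ge f(L)+c_t(e)$. At every other level $e$ is active, so $h_r(L+e)\ge f(L)+K$. Applying \eqref{eq:sep} to the level $r=\ell(e)\bmod m$ shows that $K>c_t(e)$. This proves the claim.

For every $S\subseteq\cN$, it follows that
\[
f(S\mid L)\le h_t(L\cup S)-h_t(L)\le K\sum_{e\in S\setminus L}c_t(e)\le K\sum_{e\in S\setminus L}f(e\mid L).
\]

Finally, $O$ has $s$ elements in each block. So for every level $t$,
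\[
n_t(O)+b_t(O)=s\sum_{j=0}^{m-1}w_t(j)-\Bigl(\max_jw_t(j)-1\Bigr)\ge1+(s-1)\sigma.
\]
This gives the bound on $f(O)$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

For each $\xi$, the sequence $Ct+\xi\cdot(t\bmod2)$ is increasing, and its value at $t=H$ is less than $2pC$. So each summand has the form \eqref{eq:f} with $K=1$ and $b_t=0$. By Observation~\ref{obs:mask}, $f$ is masked and is at most $2pC$ on sets disjoint from $O$. Nonnegativity and monotonicity are clear. Also $f(O)\ge s$, because $n_t(O)=s$ for all $t$.

For weak submodularity, let $a(L)$ and $b(L)$ be the minima of $Ct+n_t(L)$ over the even and the odd levels, respectively. Then $f(L)=\bE_\xi\min\{a(L),b(L)+\xi\}$, where $\xi$ is uniform in $\{0,\dots,C-1\}$. Fix $L$ and $S$, and put
\[
\alpha=\Pr[a(L)<b(L)+\xi],\qquad \beta=\Pr[a(L)>b(L)+\xi],\qquad \pi=1-\alpha-\beta\le1/C.
\]
Let $t$ be the largest even level attaining $a(L)$, and let $i=n_t(S\setminus L)$. Then $a(L\cup S)\le a(L)+i$. Each of these $i$ elements is active at all even levels up to $t$. Adding it alone to $L$ therefore raises $a$ by $1$, and raises $f$ by at least $\alpha$.

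In the same way, the largest odd level attaining $b(L)$ gives $j$ elements of $S\setminus L$, each with marginal value at least $\beta$, such that $b(L\cup S)\le b(L)+j$. The two groups of elements lie in different blocks. Hence
\[
\sum_{e\in S\setminus L}f(e\mid L)\ge i\alpha+j\beta.
\]
Splitting according to the sign of $a(L)-b(L)-\xi$ gives
\[
f(S\mid L)\le i\alpha+j\beta+\pi\min\{i,j\}\le\frac{i\alpha+j\beta}{1-\pi},
\]
where the last step uses $(1-\pi)\min\{i,j\}\le i\alpha+j\beta$. Since $1-\pi\ge1-1/C$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

(a) Take $m=k$, so that $|O|=k$, and let
\[
f(S)=|S|+(1/\gamma-1)\max\{|S\cap O|-1,\,0\}.
\]
Every new element has marginal value in $[1,1/\gamma]$, so $f$ is $\gamma$-weakly submodular. It is masked, with $f_t(S)=|S|$. Apply Lemma~\ref{lem:hide} with $B'=k$ and $B=(k-1)/\gamma$.

For the other parts, let $V_t=t$, and let $K\le1/\gamma$ be a positive multiple of $m$. Then
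\[
(r-t)\bmod K\ \ge\ (r-t)\bmod m\ =\ w_t(r),
\]
so $(V,K)$ is separated, and $\sigma=m(m-1)/2$. Lemma~\ref{lem:hide}, Observation~\ref{obs:mask} and Lemma~\ref{lem:arith} give
\begin{equation}\label{eq:lin}
\rho(k,p,\gamma)\le\frac{pm}{K\bigl(1+(s-1)m(m-1)/2\bigr)}.
\end{equation}
Since $(s-1)m>k-2m$, for $k>2m$ we obtain
\begin{equation}\label{eq:lin2}
\rho(k,p,\gamma)\le\frac{m}{m-1}\cdot\frac{2p}{K(k-2m)}.
\end{equation}
Part (c) is the case $K=m=1/\gamma$ of \eqref{eq:lin2}.

(b) Take $m=2$, so that $s\ge k/3$. If $\gamma\le1/2$, use \eqref{eq:lin} with $K=2\lfloor1/(2\gamma)\rfloor\ge1/(2\gamma)$. This gives $\rho\le2p/(Ks)\le12\gamma p/k$. If $\gamma>1/2$, use Lemmata~\ref{lem:hide} and~\ref{lem:smooth} with $C=\lceil1/(1-\gamma)\rceil\le2/(1-\gamma)$. This gives
\[
\rho\le\frac{2pC}{s}\le\frac{12p}{(1-\gamma)k}\le\frac{24\gamma p}{(1-\gamma)k}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}

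Consider any sequence of triples $(k,p,\gamma)$ with $k\to\infty$ and $\gamma\to0$. We must show that $\limsup k\rho/(\gamma U_p)\le1$. By passing to a subsequence, we may assume that $p\to\infty$ or that $p$ is constant.

\emph{Case $p\to\infty$.} Fix $m$, and apply \eqref{eq:lin2} with $K=m\lfloor1/(\gamma m)\rfloor=(1-o(1))/\gamma$. By \eqref{eq:wald}, $2p=(1+o(1))U_p$. So the limit superior is at most $m/(m-1)$, and $m$ is arbitrary.

\emph{Case $p$ constant.} Fix $m\ge2$. Let $u(n)$ be the expected number of independent uniform elements of $\{0,\dots,m-1\}$ needed for their sum to exceed $n$. The function $u$ is nondecreasing, it vanishes for $n<0$, and
\begin{equation}\label{eq:renewal}
u(n)=1+\frac1m\sum_{d=0}^{m-1}u(n-d)\qquad\text{for }n\ge0.
\end{equation}
In particular its values are rational. Put $n^*=(p-1)m$, and fix a positive integer $Q$ such that $Qu(n)$ is an integer for all $n\le n^*$. For $0\le t\le H+m-1$, define
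\[
V_t=t+Q\bigl(u(n^*)-u(n^*-t)\bigr)+Qm\cdot\mathbf{1}[t>H].
\]
These are strictly increasing integers, with $V_0=0$ and $V_H=H+Qu(n^*)$. They do not depend on $k$ or $\gamma$.

We first check that $\sigma\ge Qm$. For $t\le n^*$, equation \eqref{eq:renewal} gives
\[
\sum_{j=0}^{m-1}w_t(j)=\sum_{d=0}^{m-1}(V_{t+d}-V_t)\ge Q\sum_{d=0}^{m-1}\bigl(u(n^*-t)-u(n^*-t-d)\bigr)=Qm.
\]
For $n^*<t\le H$ we have $t+m-1>H$, so the term $d=m-1$ alone is at least $Qm$.

Next let $K=\lfloor1/\gamma\rfloor$. Eventually $K>V_{H+m-1}$, and then $(V,K)$ is separated. Indeed, for $r\ge t$ the left side of \eqref{eq:sep} is $V_r-V_t$, which is at least $w_t(r)$ because $t+((r-t)\bmod m)\le r$. For $r<t$ it is $K+V_r-V_t\ge K-V_t>w_t(r)$.

Lemma~\ref{lem:hide}, Observation~\ref{obs:mask} and Lemma~\ref{lem:arith} now give, for $k>2m$,
\[
\rho\le\frac{H+Qu(n^*)}{K(s-1)Qm}\le\frac{u(n^*)+H/Q}{K(k-2m)}.
\]
Thus $\limsup k\rho/\gamma\le u(n^*)+H/Q$. As $Q$ can be arbitrarily large, $\limsup k\rho/\gamma\le u(n^*)$.

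It remains to show that $u(n^*)\to U_p$ as $m\to\infty$. Realize the steps as $\lfloor m\zeta_i\rfloor$, with $\zeta_1,\zeta_2,\dots$ independent and uniform in $[0,1)$. Almost surely no nonempty partial sum of the $\zeta_i$ equals $p-1$. So the number of steps needed to exceed $(p-1)m$ converges almost surely to the number of $\zeta_i$ needed to exceed $p-1$. A step with $\zeta_i\ge1/2$ has size at least $m/3$. Hence the number of steps is at most the index of the $3p$-th such $\zeta_i$, which has mean $6p$. Dominated convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:relay}}

After an arrival is processed, the nonempty sets in a list have values between $\eta\max_iv_i$ and $\max_iv_i$. Successive values differ by a factor greater than $1+\eta$, and an arrival inserts at most one set into each list. So each list always has $O(\eta^{-1}\log\eta^{-1})$ sets. The sets in $\cR_i$ have size at most $i\le k$, and the space bound follows.

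Let $W$ be the final value of $\max_iv_i$. A set of value $W$ is never deleted, so $W$ is the value of the output. Let $o_1,\dots,o_{pk}$ be the successive arrivals of elements of $OPT$. Let $v_i(t)$ be the value of $v_i$ just after $o_t$ is processed, and put $v_i(0)=0$. All these quantities are deterministic. Put $q=1-\gamma/k$.

We claim that for $0\le i<k$ and $0\le t\le(p-1)k$,
\begin{equation}\label{eq:step}
\frac1k\sum_{j=1}^k\bigl(F-v_{i+1}(t+j)\bigr)\le q\bigl(F-v_i(t)\bigr)+2\eta W.
\end{equation}
If $v_i(t)>\eta W$, let $S$ be the set of value $v_i(t)$ that was inserted into $\cR_i$. This set is never deleted. Otherwise let $S=\varnothing$. In both cases $f(S)\ge v_i(t)-\eta W$, and $S$ belongs to $\cR_i$ when each of $o_{t+1},\dots,o_{t+k}$ arrives. The insertion rule then ensures
\[
f(S+o_{t+j})\le(1+\eta)\,v_{i+1}(t+j)\le v_{i+1}(t+j)+\eta W.
\]
The order is the same in all passes, so $\{o_{t+1},\dots,o_{t+k}\}=OPT$. Weak submodularity and monotonicity give $\sum_jf(o_{t+j}\mid S)\ge\gamma(F-f(S))$. Hence the left side of \eqref{eq:step} is at most $q(F-f(S))+\eta W$, which proves the claim.

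For $0\le i\le T$ we have $Z_i\le pk$, so we may define
\[
Y_i=q^{-i}\bigl(F-v_i(Z_i)-2i\eta W\bigr).
\]
If $i<T$, then $i<k$ and $Z_i\le(p-1)k$. In that case \eqref{eq:step} gives
\[
\bE[Y_{i+1}\mid Z_0,\dots,Z_i]\le q^{-i}\bigl(F-v_i(Z_i)\bigr)-q^{-i-1}\cdot2i\eta W\le Y_i.
\]
Since $T$ is a bounded stopping time, $\bE[Y_T]\le Y_0=F$. On the other hand, $v_T(Z_T)\le W$ and $2T\eta\le\eps$, so $Y_T\ge q^{-T}(F-(1+\eps)W)$. By Jensen's inequality,
\[
F-(1+\eps)W\le\frac{F}{\bE[q^{-T}]}\le F\,q^{\bE[T]}\le F\,e^{-\gamma\bE[T]/k}.
\]
The theorem follows because $1/(1+\eps)\ge1-\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

The first claim holds because $Z_{p-1}\le(p-1)k$. For the second, it again suffices to consider sequences along which $p$ is constant or $p\to\infty$.

If $p$ is constant, realize the steps as $\lceil k\zeta_i\rceil$, with the $\zeta_i$ independent and uniform in $(0,1]$. As $k\to\infty$, the time $T$ converges almost surely to the number of $\zeta_i$ needed to exceed $p-1$. Fatou's lemma gives $\liminf\bE[T]\ge U_p$.

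If $p\to\infty$, fix $\delta\in(0,1)$ and let $n=\lfloor(1-\delta)\min\{k,2p\}\rfloor$. Then $\bE[Z_n]\le(1-\delta)p(k+1)$, so
\[
(p-1)k-\bE[Z_n]\ge(\delta-o(1))\,pk.
\]
Also $\mathrm{Var}(Z_n)\le nk^2/12\le pk^2/6$. By Chebyshev's inequality, with probability $1-o(1)$ we have $Z_n\le(p-1)k$, and hence $T\ge n$. The claim follows from \eqref{eq:wald}, since $\delta$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:streak}}

Let $\tau$ be the power of two in $(\gamma F/8,\gamma F/4]$, and put $\theta=\tau/k$. We first recall from \cite{EDFK} why this threshold is available. We always have $\mu\le F$, and weak submodularity gives $\mu\ge\gamma F/k$ by the end of the first pass. Since $\tau>F/16$, the value $\tau$ enters the maintained range during the first pass and never leaves it. All elements that arrive before it enters have singleton value less than $\theta$. So $S=S_\tau$ evolves as if it had been maintained from the start.

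If the final set has $|S|=k$, then $f(S)\ge k\theta=\tau$. If it has $f(S)\ge F/2$, then again $f(S)\ge\tau$. Assume that neither holds. We show that every pass increases $f(S)$ by at least $\gamma\theta/(3(1-\gamma))$.

At the end of the pass, weak submodularity gives an element $o\in OPT\setminus S$ with
\[
f(o\mid S)\ge\gamma(F-f(S))/k\ge2\theta.
\]
This element was rejected when it arrived in the pass, so its marginal value was then less than $\theta$. Consider the insertions from that moment until its marginal value first reaches $2\theta$. Suppose that one of them adds $e$ to the current set $S'$. Put $g=f(e\mid S')\ge\theta$ and $x=f(o\mid S')<2\theta\le2g$. Weak submodularity for the pair $\{e,o\}$ gives $g+f(o\mid S'+e)\le(g+x)/\gamma$. Therefore
\[
f(o\mid S'+e)-x\le\frac{1-\gamma}{\gamma}\,(g+x)\le\frac{3(1-\gamma)}{\gamma}\,g.
\]
The left sides add up to more than $\theta$. So the gains $g$ add up to at least $\gamma\theta/(3(1-\gamma))$, as claimed.

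In all cases, using $\gamma\ge1/2$,
\[
f(S)\ge\tau\min\left\{1,\frac{\gamma p}{3(1-\gamma)k}\right\}\ge\frac{\gamma F}{48}\min\left\{1,\frac{p}{(1-\gamma)k}\right\}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Both algorithms have memory independent of $N$, so their ratios are lower bounds on $\rho$. Let $\eps\to0$ in Theorem~\ref{thm:relay}. Since $T\le k$ and $1-e^{-x}\ge x(1-x/2)$ for $x\ge0$, we get
\begin{equation}\label{eq:alg}
\rho(k,p,\gamma)\ge(1-\gamma/2)\cdot\gamma\,\bE[T]/k.
\end{equation}

(a) The upper bound follows from Theorem~\ref{thm:explicit}(a) and (b). For $\gamma\ge1/2$ the lower bound is Theorem~\ref{thm:streak}. For $\gamma<1/2$, inequality \eqref{eq:alg} and $T\ge\min\{k,p\}$ give
\[
\rho\ge\frac\gamma2\min\left\{1,\frac pk\right\}\ge\frac\gamma4\min\left\{1,\frac p{(1-\gamma)k}\right\}.
\]

(b) The upper bound follows from Theorem~\ref{thm:explicit}(a) and Theorem~\ref{thm:sharp}. The lower bound follows from \eqref{eq:alg} and Lemma~\ref{lem:walk}.

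(c) For $p=\lceil k/2\rceil$, inequality \eqref{eq:wald} gives $U_p\ge k-2$. So $\bE[T]=(1-o(1))k$ by Lemma~\ref{lem:walk}, and Theorem~\ref{thm:relay} with $\eps=1/k$ proves the first claim. For the second, Theorem~\ref{thm:explicit}(c) and $1-e^{-\gamma}\ge\gamma(1-\gamma/2)$ give
\[
p\ge\bigl((1-\gamma)(1-\gamma/2)-o(1)\bigr)\frac k2\ge\bigl(1-3\gamma/2-o(1)\bigr)\frac k2.\tag*{\qed}
\]

\end{document}
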